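\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,algorithm,algpseudocode,cite}
\newcommand{\alg}{\textsf{CompFedRL}}
\newcommand{\unb}{\textsf{UnbiasedComp}}
\newcommand{\bia}{\textsf{BiasedComp}}
\newcommand{\topm}{\textsf{Top-$m$}}
\newcommand{\Comp}{\mathsf{Compress}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\oQ}{\overline{Q}}
\newcommand{\Qs}{Q^\star}
\newcommand{\Vs}{V^\star}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Tight Sample and Round Complexity of Compressed Federated $Q$-Learning with Error Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Tight Complexity of Compressed Federated $Q$-Learning}
\institute{}
\maketitle

\begin{abstract}
Federated reinforcement learning divides the cost of sampling among $I$ agents, and compression reduces what they transmit. The algorithm \alg{} combines local $Q$-learning with direct or error-feedback compression. Its known error bounds contain a term of the order of the horizon $H=1/(1-\gamma)$, so they do not imply convergence. We remove this term and determine the cost of error feedback. Consider compressors that reduce the $\ell_\infty$-error by a factor $1-\alpha$, where $\alpha\le1/2$. Up to logarithmic factors, \alg{} reaches accuracy $\eps\le\sqrt H$ in $T$ rounds, with $N$ samples per agent and state-action pair, once
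\[
N\gtrsim \frac{H^4}{I\eps^2},\qquad NT\gtrsim\frac{H^6}{\alpha^2\eps^2},\qquad T\gtrsim\frac{H^{3/2}}{\alpha}.
\]
All three conditions are necessary in the worst case when the learning rate times the number of local steps is at most one. We also prove convergence under \topm{} sparsification and under unbiased compression. Finally, restarting the algorithm with recentered rewards gives the minimax leading term $H^3/(I\eps^2)$ for each of these compressors, and matches the pooled-data estimator to first order.
\keywords{Federated Reinforcement Learning \and Communication Efficiency \and Error Feedback \and Lower Bounds.}
\end{abstract}

\section{Introduction}

Reinforcement learning (RL) needs many samples, especially when the horizon $H=1/(1-\gamma)$ is long. In federated RL (FedRL), $I$ agents sample in parallel and a server periodically merges their estimates. This can divide the sampling cost of each agent by $I$ \cite{khod,woo}. However, every merge requires each agent to upload a whole $Q$-table.

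Compression is the usual remedy. An unbiased compressor can be applied directly \cite{qsgd}. A biased one is combined with error feedback, which stores the untransmitted part of a message and adds it to the next \cite{stich}. The standard theory of these mechanisms is Euclidean, whereas the Bellman operator is nonsmooth and contracts in the $\ell_\infty$-norm.

Beikmohammadi, Khirirat and Magn\'usson \cite{bkm} introduced both mechanisms into federated $Q$-learning and called the result \alg. The bounds in their two theorems contain an additive term of at least $2\gamma H$. For $\gamma\ge1/2$, the zero table already has this accuracy. Their theorems therefore leave open whether \alg{} approaches the optimal $Q$-function, and what compression costs. We answer these questions.

\paragraph{Contributions.}
\begin{itemize}
\item \textbf{Convergence without an error floor.} For the unchanged algorithm and every $\gamma\in(0,1)$, Theorems~\ref{thm:unb} and~\ref{thm:bia} give residual errors that vanish with the learning rate. Unbiased compression with relative variance $q$ multiplies the leading sample cost $H^4/(I\eps^2)$ by $1+q$. Error feedback leaves it unchanged.
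\item \textbf{Matching lower bounds for error feedback.} Theorem~\ref{thm:low} shows that the three conditions in the abstract are necessary. In particular, error feedback raises the number of rounds from $H$ to $H^{3/2}/\alpha$, even in deterministic environments.
\item \textbf{Minimax accuracy with any of these compressors.} Theorem~\ref{thm:rec} treats a restarted version of the algorithm. It extends the minimax rate of \cite{salgia} from one quantizer to both compressor classes. It also identifies the leading error term with that of the pooled-data estimator.
\end{itemize}

\section{Related Work}
We review the closest results and the earlier ideas that our proofs use.

\subsection{Single-agent RL Algorithms}
With a generative model, the minimax number of samples per state-action pair is $\tilde\Theta(H^3/\eps^2)$ \cite{azar}. Recentering attains it \cite{sidford,wainvr}, and instance-dependent optimality is studied in \cite{khamaru}. Plain $Q$-learning needs $\tilde\Theta(H^4/\eps^2)$ samples because the maximum over actions turns noise into bias \cite{li}. Our lower bounds exploit the same effect. Our upper bounds use the total-variance idea of \cite{azar,li} and monotone comparison as in \cite{waincone}.

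\subsection{Distributed and Federated RL Algorithms}
Without compression, Woo et al.\ \cite{woo} proved that $\tilde O(H^5/(I\eps^2))$ samples per agent and pair suffice for federated $Q$-learning. Maity and Mitra \cite{maity} recover this rate with a method that tolerates adversarial agents. The strongest published guarantee we know of is that of \textsf{Fed-DVR-Q}, due to Salgia and Chi \cite{salgia}; see also the survey \cite{survey}. It uses $\tilde O(H^3/(I\eps^2))$ samples, apart from a burn-in cost, and $\tilde O(H)$ rounds. It relies on variance reduction and on a specific quantizer that sends every entry in every round. Its analysis does not cover sparsification or error feedback.

\subsection{Communication-Efficient Learning Algorithms}
The virtual iterates that we use, and the view of error feedback as a delay, come from optimization \cite{stich,sk}. Mitra et al.\ \cite{mitra} gave a Euclidean analysis of error feedback for TD learning. In the $\ell_\infty$-norm we need a different tool. The residual of an averaged nonexpansive iteration decays like the inverse square root of time \cite{bb,csv}, and Bravo et al.\ \cite{bcp} extended this bound to inexact iterations. Lemma~\ref{lem:res} adapts their random-walk argument to errors whose size at each entry depends on the local variance.

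\subsection{Notation}
A table is a vector indexed by state-action pairs, and $\|\cdot\|$ is the $\ell_\infty$-norm. Absolute values, squares and inequalities of tables are entrywise. Scalars are identified with constant tables. The symbols $\tilde O$, $\tilde\Theta$ and $\gtrsim$ hide constants and factors polylogarithmic in the parameters.

\section{Preliminaries and Background}

\subsection{Discounted Infinite-horizon MDP}
Let $(\mathcal S,\mathcal A,P,r,\gamma)$ be a finite Markov decision process (MDP) with deterministic rewards $|r|\le1$ and discount factor $\gamma\in(0,1)$. Put $d=|\mathcal S||\mathcal A|$ and $H=1/(1-\gamma)$. For a function $V$ on $\mathcal S$, write $PV(s,a)=\sum_{s'}P(s'\mid s,a)V(s')$.

\subsection{Optimal Policy and Bellman Operator}
For a table $f$, let
\[
Lf(s,a)=\gamma\sum_{s'}P(s'\mid s,a)\max_{a'}f(s',a').
\]
The Bellman operator $\cT Q=r+LQ$ has a unique fixed point $\Qs$, whose greedy policies are optimal. We write $\Vs(s)=\max_a\Qs(s,a)$, and note that $\|\Qs\|\le H$. The map $L$ is monotone and positively homogeneous. For every scalar $y$,
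\begin{equation}\label{eq:L}
L(f+y)=Lf+\gamma y,\qquad |\cT Q-\cT Q'|\le L|Q-Q'|.
\end{equation}

\subsection{RL with a Generative Model}
At local step $k$ of round $t$, agent $i$ draws a fresh state $s'\sim P(\cdot\mid s,a)$ for each pair. All draws are independent. They define the empirical operator $\cT^i_{t,k}Q(s,a)=r(s,a)+\gamma\max_{a'}Q(s',a')$.

\section{\alg}

\begin{algorithm}[t]
\caption{\alg{} \cite{bkm}}\label{alg:main}
\begin{algorithmic}[1]
\State \textbf{inputs:} learning rate $\eta\in(0,1]$, server step $\beta>0$, integers $I,K,T$, table $Q_0$.
\State Set $\oQ_0=Q_0$ and $e^i_0=0$ for all $i$.
\For{$t=0,\dots,T-1$}
\For{each agent $i$ in parallel}
\State Set $Q^i_{t,0}=\oQ_t$ and $Q^i_{t,k+1}=(1-\eta)Q^i_{t,k}+\eta\cT^i_{t,k}Q^i_{t,k}$ for $0\le k<K$.
\State Set $D^i_t=Q^i_{t,K}-\oQ_t$ and upload $h^i_t=\Comp(D^i_t+e^i_t)$.
\State Set $e^i_{t+1}=0$ (direct) or $e^i_{t+1}=D^i_t+e^i_t-h^i_t$ (error feedback).
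\EndFor
\State The server broadcasts $\oQ_{t+1}=\oQ_t+\frac\beta I\sum_ih^i_t$.
\EndFor
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:main} uses $N=KT$ samples per agent and pair. In \cite{bkm} the server step is at most $1$. We also allow larger values, as in \cite{scaffold}, although our tight result for error feedback uses $\beta=1$. Define
\[
\lambda=1-(1-\eta)^K,\qquad b=\beta\lambda,\qquad \rho=1-\frac b{2H}.
\]
The number $b$ is the effective step size of one round.

\subsection{Compression Options for \alg}
We use the two classes of \cite{bkm}. Our $q$ is the larger of their parameters $q_2$ and $q_\infty$.

\begin{definition}[\unb]
A compressor is \unb{} with parameter $q\ge0$ if each call uses fresh randomness and, for all $v$ and $j$,
\[
\E\,\Comp(v)=v,\quad \E|\Comp(v)_j-v_j|^2\le qv_j^2,\quad \|\Comp(v)-v\|\le q\|v\|.
\]
\end{definition}

An example is the \emph{$p$-sparsifier}. It keeps each entry independently with probability $p$ and divides the kept entries by $p$. It has $q\le1/p$.

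\begin{definition}[\bia]\label{def:bia}
A compressor is \bia{} with parameter $\alpha\in(0,1]$ if $\|\Comp(v)-v\|\le(1-\alpha)\|v\|$ for all $v$.
\end{definition}

The \topm{} compressor keeps $m$ entries of largest magnitude, breaking ties arbitrarily. For $m<d$ it violates Definition~\ref{def:bia} on constant vectors. We handle it with the following pigeonhole bound.

\begin{lemma}\label{lem:top}
Under error feedback with \topm, let $\tau=\lceil d/m\rceil$. Then
\[
\|e^i_t\|\le2\max\Big\{\Big\|\sum_{w=u}^{u'}D^i_w\Big\|:\ \max(0,t-\tau)\le u\le u'<t\Big\}\qquad(t\ge1).
\]
\end{lemma}

To treat all cases together, we set
\[
(q,\tau,\nu)=\begin{cases}
(q,\,0,\,0)&\text{for \unb, applied directly},\\
(0,\,\frac{1-\alpha}\alpha,\,\frac{1-\alpha}\alpha)&\text{for \bia, with error feedback},\\
(0,\,\lceil d/m\rceil,\,\sqrt{\lceil d/m\rceil})&\text{for \topm, with error feedback}.
\end{cases}
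\]

\section{Convergence Analysis}

Fix $\delta\in(0,1)$ and define
\begin{gather*}
\ell=\log\frac{8dIKT^2H}\delta,\qquad
\Lambda=\begin{cases}\sqrt H&\text{if }\eta K\le1,\\ H&\text{otherwise,}\end{cases}\\
\eps_{\rm loc}=\one\{K>1\}\big(\sqrt{\eta\lambda H^3}+\eta H^2\big).
\end{gather*}
In the theorems, $c$ is a sufficiently small and $C$ a sufficiently large absolute constant. All proofs are in Appendix~\ref{app}.

\subsection{\alg{} with \unb}

\begin{theorem}\label{thm:unb}
Run Algorithm~\ref{alg:main} with \unb. Suppose that $b\le1/2$, that $qb\Lambda^2\ell^4\le cI$, and that
\[
\eps_1:=C\ell\bigg(\sqrt{\frac{(1+q)\beta\eta H^3}I}+\eps_{\rm loc}\bigg)\le\sqrt H.
\]
Then, with probability at least $1-\delta$, for all $t\le T$,
\[
\|\oQ_t-\Qs\|\le2H\rho^t\|Q_0-\Qs\|+\eps_1.
\]
\end{theorem}

\paragraph{Discussions on Theorem~\ref{thm:unb}:}
First, $\eps_1\to0$ as $\eta\to0$, whereas the residual in \cite[Theorem~1]{bkm} diverges in this limit. Second, the factor $\sqrt d$ in that theorem is replaced by a logarithm. Third, the main term has the speedup $1/\sqrt I$, and $\eps_{\rm loc}$ is the cost of local updates.

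\begin{corollary}\label{cor:unb}
Let $\|Q_0\|\le H$ and $0<\eps\le\sqrt H$. If
\[
N\gtrsim\frac{(1+q)H^4}{I\eps^2},\qquad T\gtrsim H+\frac{qH^2}I,
\]
then suitable $\eta,\beta$ give $\|\oQ_T-\Qs\|\le\eps$ with probability at least $1-\delta$. One can take $\beta=1$ if $K=1$, or if $N\gtrsim H^3/\eps$ and $NT\gtrsim H^5/\eps^2$.
\end{corollary}

For bounded $q$, the leading sample cost is smaller by a factor $H$ than the full-precision bound of \cite{woo}.

\subsection{\alg{} with \bia}

The next theorem is our main upper bound.

\begin{theorem}\label{thm:bia}
Run Algorithm~\ref{alg:main} with error feedback and with \bia{} or \topm. Suppose that $b\le1/2$, that $\tau b\Lambda\ell\le c$, and that
\[
\eps_2:=C\ell\bigg(\sqrt{\frac{\beta\eta H^3}I}+\nu H^2\sqrt{b\beta\eta}+\eps_{\rm loc}\bigg)\le\sqrt H.
\]
Then, with probability at least $1-\delta$, for all $t\le T$,
\[
\|\oQ_t-\Qs\|\le2H\rho^t\|Q_0-\Qs\|+\eps_2.
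\]
\end{theorem}

\paragraph{Discussions on Theorem~\ref{thm:bia}:}
First, for fixed $K$ and $\beta$, the compression term is of order $\eta$ and the sampling term is of order $\sqrt\eta$. Compression is thus a lower-order effect.

Second, for $\eta K\le1$ the step-size condition involves only $\sqrt H$. The noiseless part of the stored error is about $\tau b$ times the Bellman residual, and the iteration amplifies a persistent perturbation by $H$. Bounding the residual by the error would require $\tau bH$ to be small. We show that the residual is smaller than our error bound by a factor of almost $\sqrt H$.

\begin{corollary}\label{cor:bia}
Use \topm, or \bia{} with $\alpha\le1/2$. Let $\|Q_0\|\le H$ and $0<\eps\le\sqrt H$. If
\begin{equation}\label{eq:region}
N\gtrsim\frac{H^4}{I\eps^2},\qquad NT\gtrsim\frac{\nu^2H^6}{\eps^2},\qquad T\gtrsim\tau H^{3/2},
\end{equation}
then $\beta=1$ and a suitable $\eta\le1/K$ give $\|\oQ_T-\Qs\|\le\eps$ with probability at least $1-\delta$.
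\end{corollary}

\subsection{Lower Bounds for \alg}

\begin{theorem}\label{thm:low}
There are absolute constants $c_0,H_0>0$ with the following property. Let $H\ge H_0$, and fix $I,K,T,\eta,\beta$ with $\eta K\le1$ and $b\le1$. In each case below, there are an MDP with $d$ polynomial in $H,I,N$ and a table $\|Q_0\|\le H$ for which the stated bound holds with probability at least $1/2$.
\begin{enumerate}
\item[(a)] For the $p$-sparsifier with $b\le p\le1$,
\[
\|\oQ_T-\Qs\|\ge c_0\min\big\{H,\ H^2/\sqrt{pIN}\big\}.
\]
\item[(b)] If $\alpha\le1/2$ and $T\le c_0\tau H^{3/2}$, then $\|\oQ_T-\Qs\|\ge H/4$ for some \bia{} with parameter $\alpha$. Here the MDP is deterministic.
\item[(c)] If $\alpha\le1/2$, then for some \bia{} with parameter $\alpha$,
\[
\|\oQ_T-\Qs\|\ge c_0\min\big\{H,\ \tau H^3/\sqrt{NT}\big\}.
\]
\end{enumerate}
\end{theorem}

\paragraph{Discussions on Theorem~\ref{thm:low}:}
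The $1$-sparsifier is the identity, which is \bia{} for every $\alpha$. Hence, for $\eta K\le1$, all three conditions in \eqref{eq:region} are necessary for a guarantee over the class \bia, up to logarithms. With $K=1$ the complexity is
\[
N=\tilde\Theta\Big(\frac{H^4}{I\eps^2}+\frac{H^3}{\alpha\eps}\Big).
\]
For small $\eps$, keeping $N=\tilde O(H^4/(I\eps^2))$ takes $\tilde\Theta(IH^2/\alpha^2)$ rounds. Part~(a) also shows that the factor $1+q$ in Corollary~\ref{cor:unb} is needed when $b\le p$.

Some restriction on the step sizes is unavoidable. For $I=K=\eta=\beta=1$, $\alpha=1/2$ and $T=\lceil H\rceil$, inequality \eqref{eq:floor} below gives an error of order at least $H^2$. The bound stated in \cite[Theorem~2]{bkm} is then $\tilde O(H)$, so it cannot hold for all step sizes. Its proof uses $\|\oQ_t\|\le H$, which compression need not preserve. We do not assume this bound.

\subsection{\alg{} with Recentering}

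To pass from $H^4$ to $H^3$, we restart the algorithm with recentering \cite{sidford,wainvr,salgia}. Set $Q^{(0)}=0$. Stage $j=0,\dots,J$ puts $\overline V(s)=\max_aQ^{(j)}(s,a)$ and has three steps.
\begin{enumerate}
\item Agent $i$ computes $\widehat P^i\overline V$, where $\widehat P^i$ is the empirical kernel of $n_j$ fresh samples per pair.
\item It uploads this table by repeatedly compressing the part not yet delivered, as in \cite{huang}. The server broadcasts the average $z$ of the received tables.
\item Algorithm~\ref{alg:main} is run with reward $r(s,a)+\gamma z(s,a)-\overline V(s)$, starting from $Q^{(j)}(s,a)-\overline V(s)$. Adding $\overline V(s)$ to its output gives $Q^{(j+1)}$.
\end{enumerate}
Let $\widehat P=\frac1I\sum_i\widehat P^i$ be the pooled kernel of the last stage. Let $Q^\circ$ be the optimal $Q$-function for the kernel $P$ and the reward $r+\gamma(\widehat P-P)\Vs$. It does not depend on the compressor. Define
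\[
T_0=H+q+\frac{qH^2}I+\tau H^{3/2},\qquad N_0=T_0+\frac{(1+q)H^3}I+\frac{\nu^2H^4}{T_0}.
\]

\begin{theorem}\label{thm:rec}
Use \unb, \bia{} or \topm. Let $n\in\mathbb N$, $\chi\in(0,1]$, $\ell_0=\log(8dIn/\delta)$ and $\eps_n=\sqrt{H^3\ell_0/(In)}$. Suppose that $\chi^3In\ge512H^2\ell_0$. The scheme can be tuned, with $n_J=n$, to use $\tilde O(T_0)$ rounds and $n+\tilde O(\chi n+N_0/\chi^2)$ samples per agent and pair, so that with probability at least $1-\delta$,
\[
\|Q^{(J+1)}-Q^\circ\|\le14\sqrt\chi\,\eps_n,\qquad\|Q^\circ-\Qs\|\le14\eps_n.
\]
\end{theorem}

\paragraph{Discussions on Theorem~\ref{thm:rec}:}
First, $\chi=1$ gives accuracy $\eps\le1$ from $\tilde O(H^3/(I\eps^2)+N_0)$ samples. Rounding each entry to $O(\log(2H))$ bits relative to the norm is a \bia{} with $\tau\le1/H$. For it, $T_0=O(H)$ and $N_0=O(H+H^3/I)$, which recovers the sample and round orders of \cite{salgia}.

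Second, take $\chi=n^{-1/4}$ and let $n\to\infty$. The scheme uses $(1+o(1))n$ samples, and its distance from $Q^\circ$ is $o(n^{-1/2})$. Suppose that the optimal policy is unique, and let $P^\star$ be its transition matrix on pairs. Once the perturbation is too small to change this policy,
\[
Q^\circ-\Qs=\gamma(\mathrm{Id}-\gamma P^\star)^{-1}(\widehat P-P)\Vs.
\]
This is the first-order error of the plug-in estimator on all $In$ samples, and it governs the local minimax risk \cite{khamaru}. The guarantee of \cite{salgia} gives only the worst-case order.

\section{Conclusion}
We proved that \alg{} approaches $\Qs$ under both compression mechanisms. For error feedback with \bia, $\alpha\le1/2$ and $\eta K\le1$, we determined the required samples and rounds up to logarithms. With recentering, every compressor considered here attains the minimax leading term.

The lower bounds concern the last iterate of Algorithm~\ref{alg:main} with constant step sizes, and do not apply to other protocols. Parts (b) and (c) use a worst-case compressor. We do not know whether the last two conditions in \eqref{eq:region} are necessary for \topm, or whether the term $qH^2/I$ in Corollary~\ref{cor:unb} is necessary.

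\appendix
\section{Proof of Main Results}\label{app}

Auxiliary symbols are local to each proof. The letters $c',C'$ denote positive absolute constants that may change between uses. We write $w_{k,j}=\eta(1-\eta)^{k-1-j}$. For $k\le K$,
\[
\sum_{j<k}w_{k,j}=1-(1-\eta)^k,\qquad\sum_{j<k}w_{k,j}^2\le\eta\lambda,\qquad\eta\le\lambda.
\]
If $\eta K\le1$, then also $\lambda\le\eta K\le2\lambda$ and $(1-\eta)^{K-1}\ge1/e$.

\subsection{Useful lemmas}

Let $\sigma^2=\gamma^2\big(P(\Vs)^2-(P\Vs)^2\big)$, and let $\Psi\ge0$ be the unique solution of $\Psi=\sigma^2+L\Psi$. The first lemma is a form of the total-variance bound of \cite{azar,li}.

\begin{lemma}\label{lem:var}
If $|r|\le1$, then $\Psi\le8H^2$.
\end{lemma}
\begin{proof}
Let $y=H-\Vs\in[0,2H]$. Then $\gamma Py(s,a)=H-1-\Qs(s,a)+r(s,a)\ge y(s)-2$. Since $Py\ge0$, this gives $(\gamma Py(s,a))^2\ge y(s)^2-4y(s)\ge y(s)^2-8H$. Hence
\[
\sigma^2(s,a)\le\gamma P(y^2)(s,a)-y(s)^2+8H.
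\]
The table $f(s,a)=8H^2-y(s)^2$ therefore satisfies $\sigma^2+Lf\le f$. Iterating the monotone contraction $f\mapsto\sigma^2+Lf$ gives $\Psi\le f$. \qed
\end{proof}

\begin{lemma}[Freedman \cite{freedman}]\label{lem:fr}
Suppose that martingale differences are bounded in absolute value by $R$, and that their conditional variances sum to at most $v$. With probability at least $1-2e^{-\ell}$, their sum has absolute value at most $\sqrt{2v\ell}+R\ell$. For $\ell\ge2$ this is at most $\ell(\sqrt v+R)$.
\end{lemma}

The next lemma is a classical fluctuation bound of Sparre Andersen type; see \cite{ddg}.

\begin{lemma}\label{lem:walk}
Let $S_h$ be a random walk from $0$ with i.i.d.\ symmetric steps and $\Pr(S_1>0)\ge1/3$. Then $p_h:=\Pr(S_1,\dots,S_h\ge0)\le\sqrt{3/(h+1)}$.
\end{lemma}
\begin{proof}
Let $p'_h=\Pr(S_1,\dots,S_h>0)$, so that $p'_h\ge p_h/3$. By time reversal and symmetry, the minimum of $S_0,\dots,S_h$ is first attained at $j$ with probability $p'_jp_{h-j}$. Thus $1=\sum_{j=0}^hp'_jp_{h-j}\ge(h+1)p_h^2/3$. \qed
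\end{proof}

The following residual bound produces the factor $\sqrt H$.

\begin{lemma}\label{lem:res}
Let $0<b\le1/2$ and $t\ge0$, and let $0\le\psi\le1$ be a table. For integers $u\le t$, let $X_u,Y_u$ be tables and let $x_u>0$ be nonincreasing in $u$, with
\[
\|X_u\|,\ \|Y_u\|\le x_u\le\rho^{u-t}x_t.
\]
Assume $X_u=Y_u=X_0$ for $u<0$, and $X_{u+1}=(1-b)X_u+bY_u$ for $u<t$. Assume also that, for all $v<u\le t$ and all scalars $\kappa>0$ and $A\ge0$,
\begin{equation}\label{eq:hyp}
|X_u-X_v|\le\kappa\psi+A\ \Longrightarrow\ |Y_u-Y_v|\le\kappa\psi+A+6\Big(\frac{x_t^2}{\kappa H}+\frac{x_v}H\Big).
\end{equation}
Then $\|Y_t-X_t\|\le C'x_t\log(eH)/\sqrt H$.
\end{lemma}
\begin{proof}
We may assume $H\ge4$, since $\|Y_t-X_t\|\le2x_t$. Let $\Gamma,\Gamma'$ be independent with $\Pr(\Gamma=j)=\Pr(\Gamma'=j)=b(1-b)^{j-1}$ for $j\ge1$. Expectations in this proof are over such variables only. We have $X_u=\E Y_{u-\Gamma}$. By memorylessness, for $v<u$,
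\begin{equation}\label{eq:couple}
X_u-X_v=\E\big[\one\{u-\Gamma\ge v\}(Y_{u-\Gamma}-Y_{v-\Gamma'})\big].
\end{equation}
Put $\kappa_h=x_t\sqrt{(h+1)/H}$ and $G_h(u,v)=\|(|Y_u-Y_v|-\kappa_h\psi)_+\|$. By \eqref{eq:couple}, the premise of \eqref{eq:hyp} holds with $\kappa=\kappa_h$ and $A=\E[\one\{u-\Gamma\ge v\}G_h(u-\Gamma,v-\Gamma')]$. Moreover $G_h\le G_{h+1}+\kappa_{h+1}-\kappa_h$. Therefore
\begin{equation}\label{eq:G}
G_h(u,v)\le\E\big[\one\{u-\Gamma\ge v\}G_{h+1}(u-\Gamma,v-\Gamma')\big]+\frac{7x_t}{\sqrt{H(h+1)}}+\frac{6x_v}H.
\end{equation}

Take independent copies $\Gamma_h,\Gamma'_h$. Set $u_0=t$, $v_0=t-\Gamma'_0$, $u_h=u_{h-1}-\Gamma_h$ and $v_h=v_{h-1}-\Gamma'_h$. Let $\mathcal E_h$ be the event that $u_j\ge v_{j-1}$ for all $1\le j\le h$. The differences $u_j-v_{j-1}=\sum_{i=1}^j(\Gamma'_{i-1}-\Gamma_i)$ form a symmetric walk. Its steps are positive with probability $(1-b)/(2-b)\ge1/3$. By Lemma~\ref{lem:walk}, $\Pr(\mathcal E_h)\le\sqrt{3/(h+1)}$.

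Start from $\|Y_t-X_t\|\le\kappa_0+\E G_0(u_0,v_0)$ and apply \eqref{eq:G} $n=\lceil H\rceil$ times. On $\mathcal E_n$ we have $G_n(u_n,v_n)\le2x_{v_n}$. Also $x_{v_h}\le x_{v_n}$ for $h\le n$. Hence
\[
\|Y_t-X_t\|\le\frac{C'x_t}{\sqrt H}\sum_{h<n}\frac1{h+1}+6\,\E[x_{v_n}Z],\qquad Z=\one_{\mathcal E_n}+\frac1H\sum_{h<n}\one_{\mathcal E_h}.
\]
Here $Z\le3$ and $\E Z\le C'/\sqrt H$. Let $y=b(t-v_n)$, so that $x_{v_n}\le x_te^{y/H}$. Since $\E e^{b\Gamma/2}=b/(e^{-b/2}-1+b)\le2$, we have $\E e^{y/2}\le2^{H+2}$. If $y>8H$, then $e^{y/H}\le e^{y/2-2H}$. Splitting at $y=8H$ gives
\[
\E[x_{v_n}Z]\le x_t\big(e^8\,\E Z+3\cdot2^{H+2}e^{-2H}\big)\le C'x_t/\sqrt H.
\]
This proves the lemma. \qed
\end{proof}

\subsubsection{Proof of Lemma~\ref{lem:top}.}
Drop the index $i$, let $R$ be the maximum in the statement, and fix an entry $j$. Suppose that $t\le\tau$, or that $j$ was sent in one of the last $\tau$ rounds. Then $e_t(j)$ is a possibly empty sum of $D_w(j)$ over consecutive rounds in this window, so $|e_t(j)|\le R$.

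Otherwise, the $\tau m\ge d$ selections in these rounds all fall on the other $d-1$ entries. Some entry is thus selected twice in the window. At its second selection, in round $u$, its magnitude is at most $R$. Since $j$ was not selected then, $|e_{u+1}(j)|\le R$. The remaining rounds add at most $R$. \qed

\subsection{Proof of Theorems~\ref{thm:unb} and~\ref{thm:bia}}

By Lemma~\ref{lem:var}, both theorems follow from the next proposition with $B=\Sigma=3H$.

\begin{proposition}\label{prop}
Allow arbitrary real rewards. Let $\|\Vs\|\le B$ and $\Psi\le\Sigma^2$, where $0<B\le\Sigma\le\sqrt HB$. Suppose that $b\le1/2$, that $\eps\le\Sigma/\sqrt H$, and that
\begin{gather}
qb\Lambda^2\ell^4/I+\tau b\Lambda\ell\le c,\label{eq:S}\\
C\ell\Big(\Sigma\sqrt{\tfrac{(1+q)\beta\eta H}I}+\nu HB\sqrt{b\beta\eta}+\one\{K>1\}\big(\Sigma\sqrt{\eta\lambda H}+\eta HB\big)\Big)\le\eps.\label{eq:A}
\end{gather}
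Then, with probability at least $1-\delta$, for all $t\le T$,
\[
\|\oQ_t-\Qs\|\le x_t:=2H\rho^t\|Q_0-\Qs\|+\eps.
\]
\end{proposition}

\begin{proof}
Put $\hat\sigma=\sigma/\Sigma$, $\Phi=\Psi/\Sigma^2$ and $\psi=L\Phi$. Then $\Phi=\hat\sigma^2+\psi\le1$. Put
\[
\theta=\frac\eps{4\sqrt H\Sigma}\le\frac1{4H},\qquad g_t=\frac{C_1\ell\Lambda x_t}H.
\]
The absolute constant $C_1\ge1$ is fixed in Step~5 and does not depend on $c$ or $C$. Note that $\sigma\le B$, that $\eps\le B$, and that $x_u\le\rho^{u-t}x_t$ for $u\le t$.

\smallskip\noindent\emph{Step 1: decomposition.}
Let $\xi^i_{t,k}=(\cT^i_{t,k}-\cT)Q^i_{t,k}$. Let $\zeta^i_t=h^i_t-D^i_t$ under direct compression, and $\zeta^i_t=0$ under error feedback. Define
\begin{gather*}
W^i_{t,k}=\sum_{j<k}w_{k,j}\xi^i_{t,j},\qquad F^i_t=\frac1\lambda\sum_{k<K}w_{K,k}\cT Q^i_{t,k},\qquad F_t=\frac1I\sum_iF^i_t,\\
E_t=\frac\beta I\sum_ie^i_t,\qquad M_0=0,\qquad M_{t+1}=(1-b)M_t+\frac\beta I\sum_i(W^i_{t,K}+\zeta^i_t),\\
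X_t=\oQ_t-\Qs+E_t-M_t,\qquad Y_t=F_t-\Qs+E_t.
\end{gather*}
Also let $Z^i_{t,k}=(1-\eta)^k(M_t-E_t)+W^i_{t,k}$. Unroll the local updates and use $h^i_t=D^i_t+\zeta^i_t+e^i_t-e^i_{t+1}$. This gives
\begin{align}
D^i_t&=\lambda(F^i_t-\oQ_t)+W^i_{t,K},\label{eq:D}\\
X_{t+1}&=(1-b)X_t+bY_t,\label{eq:X}\\
Q^i_{t,k}-\Qs&=(1-\eta)^kX_t+\sum_{j<k}w_{k,j}(\cT Q^i_{t,j}-\Qs)+Z^i_{t,k}.\label{eq:loc}
\end{align}

\noindent\emph{Step 2: concentration.}
We bound truncated versions of $W$ and $M$, and show afterwards that the truncation never acts. Replace $\xi^i_{t,k}$ by $0$ unless $\|Q^i_{t,k}-\Qs\|\le x_t$. With the resulting $W$, replace $\zeta^i_t$ by $0$ unless
\begin{equation}\label{eq:trunc}
|D^i_t|\le\lambda g_t+|W^i_{t,K}|\quad\text{and}\quad\|W^i_{t,K}\|\le3\ell\sqrt{\eta\lambda}(B+x_t).
\end{equation}
Reveal the randomness by round, then by agent, with each agent's samples preceding its compression. Each test is decided before the variable it truncates is drawn, so conditional means remain zero.

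The entries of $\xi^i_{t,k}$ have conditional standard deviation at most $\sigma+x_t$ and magnitude at most $2(B+x_t)$. Lemma~\ref{lem:fr} gives
\begin{gather}
|W^i_{t,k}|\le\ell\sqrt{\eta\lambda}(\sigma+x_t)+2\ell\eta(B+x_t),\label{eq:W1}\\
\Big\|\sum_{w=u}^{u'}W^i_{w,K}\Big\|\le3\ell\sqrt{(u'-u+1)\eta\lambda}\,(B+x_u).\label{eq:W2}
\end{gather}
Given the history before agent $i$ starts round $t$, the entries of $\zeta^i_t$ have variance at most $q\big(\lambda g_t+\sqrt{\eta\lambda}(\sigma+x_t)\big)^2$. Their magnitude is at most $q\big(\lambda g_t+3\ell\sqrt{\eta\lambda}(B+x_t)\big)$.

Round $u$ has weight $(1-b)^{t-1-u}$ in $M_t$. These weights sum to at most $1/b$, and $(1-b)^{(t-1-u)/2}x_u\le2x_t$. Apply Lemma~\ref{lem:fr} separately to the $\xi$-part and the $\zeta$-part of $M_t$. With $\omega=\ell\sqrt{(1+q)\beta\eta/I}$ and $\omega'=\ell\sqrt{qb/I}$, we obtain
\begin{equation}\label{eq:M}
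|M_t|\le4\omega(\sigma+x_t)+(4\omega^2+6\omega\omega')(B+x_t)+2(\omega'+\omega'^2)g_t.
\end{equation}
We have used Lemma~\ref{lem:fr} at most $4dIKT^2$ times. So \eqref{eq:W1}--\eqref{eq:M} hold simultaneously with probability at least $1-\delta$. Fix this event.

Condition \eqref{eq:A} gives $\omega\le4\theta/C\le1/(CH)$ and $\omega B\le\eps/(C\sqrt H)$. Condition \eqref{eq:S} gives $\omega'\le1/\sqrt H$ and $\omega'g_t\le C_1\sqrt c\,x_t/H$. If $K>1$, then \eqref{eq:A} also gives $\ell\sqrt{\eta\lambda}\le4\theta/C$ and $\ell\eta\le\eps/(CHB)$. Finally, $W^i_{t,0}=0$. For small $c$ and large $C$, it follows that
\begin{equation}\label{eq:noise}
|M_t|+|W^i_{t,k}|\le\theta\sigma+\frac{x_t}{16H}\qquad(k<K).
\end{equation}

We now prove by induction on $t$ that no truncation acts and that
\begin{equation}\label{eq:ind}
|X_t|\le\frac\eps8\psi+\frac{x_t}2,\qquad\|E_t\|\le\frac{x_t}{32H},\qquad\|F^i_t-\oQ_t\|\le g_t.
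\end{equation}
The first bound holds at $t=0$. Assume it at $t$, and assume that Steps 3--6 have been completed for all earlier rounds.

\smallskip\noindent\emph{Step 3: the stored error.}
Under direct compression, $E_t=0$. For \bia, we have $\|e^i_t\|\le\sum_{u<t}(1-\alpha)^{t-u}\|D^i_u\|$. Since $b/\alpha=b+\tau b\le1$,
\[
\sum_{j\ge1}\Big(\frac{1-\alpha}\rho\Big)^j=\frac{1-\alpha}{\alpha-b/(2H)}\le2\tau.
\]
For \topm, use Lemma~\ref{lem:top} and $\rho^{-\tau}\le2$. In both cases \eqref{eq:D}, \eqref{eq:W2} and the induction hypothesis give
\[
\|E_t\|\le4\tau bg_t+12\ell\nu\sqrt{b\beta\eta}\,(B+x_t)\le\Big(4cC_1+\frac{24}C\Big)\frac{x_t}H\le\frac{x_t}{32H}.
\]

\noindent\emph{Step 4: the local iterates.}
The AM--GM inequality gives $\theta\sigma\le\frac\eps8\hat\sigma^2+\frac\eps{8H}$. Hence $|Z^i_{t,k}|\le\frac\eps8\hat\sigma^2+\frac{7x_t}{32H}$, provided no truncation has acted before step $k$. We claim that, for $k<K$,
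\begin{align}
|Q^i_{t,k}-\Qs|&\le\frac\eps8\Phi+\frac{x_t}2+\frac{7x_t}{32H}\le x_t,\label{eq:box}\\
|\cT Q^i_{t,k}-\Qs|&\le\frac\eps8\psi+\frac{x_t}2-\frac{9x_t}{32H}.\label{eq:box2}
\end{align}
Argue by induction on $k$. Apart from $Z^i_{t,k}$, the right side of \eqref{eq:loc} is a convex combination of tables bounded in absolute value by $\frac\eps8\psi+\frac{x_t}2$. This proves \eqref{eq:box}, so $\xi^i_{t,k}$ is not truncated. Then \eqref{eq:box2} follows from \eqref{eq:L}. With Step~3, we obtain
\begin{equation}\label{eq:Y}
|Y_t|\le\frac\eps8\psi+\Big(1-\frac1{2H}\Big)\frac{x_t}2.
\end{equation}

\noindent\emph{Step 5: the residual.}
If $\eta K>1$, then $\|F^i_t-\oQ_t\|\le2x_t\le g_t$. Now let $\eta K\le1$. For rounds $v<0$, define
\begin{gather*}
Q^i_{v,k}=Q_0,\qquad F^i_v=F_v=\cT Q_0,\qquad X_v=Y_v=X_0,\qquad x_v=x_0,\\
E_v=Q_0-\cT Q_0,\qquad Z^i_{v,k}=\big(1-(1-\eta)^k\big)E_v.
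\end{gather*}
Then \eqref{eq:loc} and $Y_v=F_v-\Qs+E_v$ hold in every round $v\le t$. So do $\|E_v\|\le x_v/H$ and $|Z^i_{v,k}|\le\theta\sigma+x_v/H$ for $k<K$.

Suppose $v\le u\le t$ and $|X_u-X_v|\le\kappa\psi+A$. Put $y=x_t^2/(\kappa H)+2x_v/H$. For any agents $i,i'$, AM--GM gives $|Z^i_{u,k}-Z^{i'}_{v,k}|\le\kappa\hat\sigma^2+y$. Subtract two copies of \eqref{eq:loc}, and use \eqref{eq:L} and the identity $\sum_{j<k}w_{k,j}(1+\eta j)=\eta k$. Induction on $k$ gives
\[
|Q^i_{u,k}-Q^{i'}_{v,k}|\le\kappa\Phi+A+(1+\eta k)y,
\]
and hence $|F^i_u-F^{i'}_v|\le\kappa\psi+A+2y$. This verifies \eqref{eq:hyp}, so Lemma~\ref{lem:res} applies.

Taking $u=v=t$, $A=0$ and $\kappa=x_t/\sqrt H$ also gives $\|F^i_t-F_t\|\le7x_t/\sqrt H$. By \eqref{eq:noise}, $\|M_t\|\le x_t/\sqrt H$. Since
\[
F^i_t-\oQ_t=(F^i_t-F_t)+(Y_t-X_t)-M_t
\]
and $\ell\ge\log(eH)$, the third bound in \eqref{eq:ind} holds for an absolute constant $C_1$.

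\smallskip\noindent\emph{Step 6: closing the induction.}
By Step~5, \eqref{eq:D} and \eqref{eq:W2}, the tests \eqref{eq:trunc} are passed. Thus $\zeta^i_t$ is not truncated. From \eqref{eq:X} and \eqref{eq:Y},
\[
|X_{t+1}|\le\frac\eps8\psi+\frac{\rho x_t}2\le\frac\eps8\psi+\frac{x_{t+1}}2.
\]
This completes the induction. The proposition is \eqref{eq:box} with $k=0$. At $t=T$, only Step~3 and this case of Step~4 are needed. \qed
\end{proof}

\subsubsection{Proof of Corollaries~\ref{cor:unb} and~\ref{cor:bia}.}
Take $b=2H\log(8H^2/\eps)/T$. Then the transient term at time $T$ is at most $\eps/2$. Choose any $\eta\le1/K$ and put $\beta=b/\lambda$, so that $\beta\eta\le2b/K$. The conditions on $T$ imply the step-size conditions of the theorems, and
\[
\sqrt{\beta\eta H^3/I}=\tilde O\big(H^2/\sqrt{IN}\big),\qquad\nu H^2\sqrt{b\beta\eta}=\tilde O\big(\nu H^3/\sqrt{NT}\big).
\]
Taking $\eta$ small makes $\eps_{\rm loc}$ negligible. Alternatively, choose $\eta$ with $\lambda=b$, so that $\beta=1$ and $\eta K\le-\log(1-b)\le2b\le1$. Then
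\[
\eps_{\rm loc}=\one\{K>1\}\,\tilde O\big(\sqrt{H^5/(NT)}+H^3/N\big).
\]
In Corollary~\ref{cor:bia} we have $\nu\ge1$, so this choice gives $\eps_{\rm loc}\le2\nu H^2\sqrt{b\beta\eta}$. In each case the stated conditions make the residual at most $\eps/2$. \qed

\subsection{Proof of Theorem~\ref{thm:low}}

Let $\mu=1-(1-\eta/H)^K\le2\lambda/H$. A \emph{clock} is an absorbing state with reward $0$ and initial value $H$. One local phase multiplies its value by $1-\mu$.

Suppose first that $bT\le H/8$. Use a single clock with one action and the $p$-sparsifier, with $p=1$ for parts (b) and (c). Round $t$ multiplies the error by $1-y_t$, where $y_t\in[0,1]$ and $\E y_t=\beta\mu$. Since $\E\sum_ty_t\le1/4$, Markov's inequality shows that the final error is at least $H/2$ with probability at least $1/2$. From now on we assume
\begin{equation}\label{eq:bT}
bT>H/8.
\end{equation}
We will use absorbing states $+$ and $-$ with rewards $\pm1$ and initial values $\pm H$. Their entries never change.

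\subsubsection{Part (a).}
The states are $+$, $-$ and $o$. Each action at $o$ has reward $0$. It stays at $o$ with probability $\gamma$ and moves to each of $\pm$ with probability $1/(2H)$. Thus $\Qs(o,\cdot)=0$, and we take $Q_0=\Qs$.

A sampled target at $o$ is $\gamma((1-|\xi|)V+H\xi)$. Here $\xi\in\{0,\pm1\}$ records the transition and $V$ is the local maximum over the actions at $o$. If $\zeta^i\in\{0,1\}$ indicates that agent $i$ sends an entry, the server gives the old value of that entry the weight $1-\frac b{pI}\sum_i\zeta^i\ge0$. So all local and server updates are convex combinations of old values and targets.

Let $n=\lceil1/(4b)\rceil$ and $y=c_1(1+pIN/H^2)^{-1/2}$, where $c_1\le1$ is a small constant. Define
\[
m_0=0,\qquad v_t=m_t+y\one\{t\ge n\},\qquad m_{t+1}=(1-b)m_t+b\gamma^2v_t.
\]
Then $m_t$ is nondecreasing and $v_t\le y/(1-\gamma^2)\le H$. By \eqref{eq:bT}, $T-n\ge H/(16b)$, so $m_T\ge c'Hy$.

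Define a surrogate process that uses the same randomness but replaces $V$ by $v_t$ throughout round $t$. Its entries are independent across actions and bounded by $H$. In round $t$ its server entries have mean $m_t$. Its local entries have mean at least $m_t$, because $\gamma^2v_t\ge m_t$.

We claim that each server entry, and each local entry with $k<K$, is at least $v_t$ with probability at least $y/(2H)$. For $t<n$ this holds because $v_t=0$ and the entries are symmetric.

Let $t\ge n$, and let $U$ be a server entry. Consider its transmitted samples with $\xi\ne0$ in the preceding $n$ rounds. Let $J$ be their number, and $S$ the sum of their squared weights in $U$. Given all $\zeta$ and all $|\xi|$, the signs of the $\xi$ are independent and fair. Symmetry and Khintchine's inequality give $\E|U-m_t|\ge\gamma H\,\E\sqrt{S/2}$.

Put $\bar w=\beta\eta/(pI)$ and $\bar J=\E J=npIK/H$. Then
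\begin{gather*}
S\le\bar w^2J,\qquad\E S\ge e^{-2}(1-b)^{2(n-1)}\bar w^2\bar J\ge c'\bar w^2\bar J,\\
\E J^2\le\bar J^2+\bar J(1+K/H)\le\bar J+5\bar J^2.
\end{gather*}
The bound on $\E S$ uses independence across rounds and Jensen's inequality. The last inequality uses $npI\ge1/4$. By H\"older's inequality,
\[
\E\sqrt S\ge\frac{(\E S)^{3/2}}{(\E S^2)^{1/2}}\ge\frac{c'\bar w\bar J}{\sqrt{1+\bar J}}.
\]
We have $\bar w\bar J\ge1/(4H)$, and \eqref{eq:bT} gives $\bar J\le10pIN/H^2$. Hence $\E|U-m_t|\ge4ey$ if $c_1$ is small.

Given $U$, a local entry has mean $(1-\eta)^kU$ plus a constant. By Jensen's inequality, its mean absolute deviation is at least $4y$. A centered variable $Z\le2H$ with $\E|Z|\ge4y$ satisfies $2y\le\E Z_+\le y+2H\Pr(Z\ge y)$. This proves the claim.

Take $\lceil(2H/y)\log(2IN+2)\rceil$ actions. With probability at least $1/2$, each of the $IN$ local surrogate tables, and the final server table, has an entry at $o$ that is at least the corresponding $v_t$. On this event, induction over the updates shows that the true entries dominate the surrogate ones. The final error is therefore at least $v_T\ge c'Hy$. \qed

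\subsubsection{Prescribing the stored error.}
For parts (b) and (c), we include a clock in the MDP and never compress its entries. In round $t$, these entries of the compressor's input equal $-\mu H(1-\beta\mu)^t$, which identifies $t$.

Let $E_0=0,E_1,\dots$ be deterministic tables that vanish at the clock and at $\pm$. Define $\Comp(v)=v-E_{t+1}/\beta$ if the clock entries of $v$ indicate $t$ and $\|E_{t+1}\|\le(1-\alpha)\beta\|v\|$. Otherwise define $\Comp(v)=v$. This is a fixed map satisfying Definition~\ref{def:bia}. As long as
\begin{equation}\label{eq:budget}
\|E_{t+1}\|\le(1-\alpha)\|E_t+\beta D^i_t\|\quad\text{for all }i,
\end{equation}
we have $\beta e^i_t=E_t$ and $\oQ_{t+1}=\oQ_t+\frac\beta I\sum_iD^i_t+E_t-E_{t+1}$. It thus suffices to study this recursion and verify \eqref{eq:budget} along it.

Consider a state whose actions share the same deterministic transition, reward and initial value. They then share the averaged target $F_t$ from Step~1 of Proposition~\ref{prop}. Let $u_0$ be the initial value and $u_{t+1}=(1-b)u_t+bF_t$.

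Given numbers $y_t\ge0$ with $y_0=0$, choose $y'_t=\pm y_t$ with sign opposite to that of $\sum_{j<t}y'_j$. Then $|\sum_{j\le t}y'_j|\le\max_{j\le t}y_j$. Put
\[
f_t=-y'_t-b\sum_{j<t}y'_j,\qquad\text{so that}\quad|f_t|\le\max_{j\le t}y_j.
\]
We have $(1-b)y'_t+f_t-f_{t+1}=y'_{t+1}$. Hence an action with prescribed error $\pm f_t$ has value $u_t\pm y'_t$. When both signs are used, the larger value is $u_t+y_t$. We call this \emph{adding the bonus $y_t$}.

\subsubsection{Part (b).}
Besides the clock, take a cycle of $n=\lceil\sqrt H\rceil$ states. Each has three actions, all with reward $0$ and all moving from $s$ to $s+1$. Thus $\Qs=0$.

During a local phase, the maximum over actions evolves linearly, by $V(s)\leftarrow(1-\eta)V(s)+\eta\gamma V(s+1)$. If $V_t$ is this maximum at the server, then $F_t(s)=\E[\gamma^JV_t(s+J)]$, where $J$ is $\mathrm{Bin}(K,\eta)$ conditioned on $J\ge1$. The variable $J$ is stochastically dominated by $1+\mathrm{Bin}(K,\eta)$, so $\E J^3\le C'$. Let $\varphi=2\pi/n$ and $g=\E[\gamma^Je^{\mathrm i\varphi J}]$. For large $H$ and an absolute constant $C_2$,
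\begin{gather*}
1-\operatorname{Re}g\le\E\Big[\frac JH+\frac{(\varphi J)^2}2\Big]\le\frac{C_2}H\le\frac12,\\
\operatorname{Im}g\ge\E\Big[\varphi J-\frac{(\varphi J)^3}6-\frac JH\Big]\ge\frac4{\sqrt H}.
\end{gather*}

Start from $u_0(s)=H\cos(\varphi s)$. We maintain the form $u_t(s)=m_t+\operatorname{Re}(A_te^{\mathrm i\varphi s})$, with $m_0=0$ and $A_0=H$. Let $z_t=\min\{C_2,\,tb\sqrt H/8\}$. Use the first two actions to add the bonus
\[
y_t(s)=z_t\big(1+\operatorname{Re}(A_te^{\mathrm i\varphi s})/|A_t|\big),
\]
and give the third action the error $2z_t$. Then $\|E_t\|=2z_t$. Since $z_t$ is nondecreasing, the third action has value at most $u_t(s)$. So $V_t=u_t+y_t$, and with $g_0=\E\gamma^J$,
\[
m_{t+1}=(1-b+bg_0)m_t+bg_0z_t,\qquad A_{t+1}=A_t\big(1-b+bg(1+z_t/|A_t|)\big).
\]
By induction, $m_t$ is nondecreasing. Taking the real part of the multiplier gives
\[
|A_{t+1}|\ge(1-bC_2/H)|A_t|+bz_t/2.
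\]
There are at most $1+8C_2/(b\sqrt H)$ rounds with $z_t<C_2$. For large $H$, they leave $|A_t|\ge H/2$. Once $z_t=C_2$, the last inequality preserves this bound. Taking the imaginary part of the multiplier now gives $|A_{t+1}-A_t|\ge2b\sqrt H$.

For every complex $A$, some $s$ has $\operatorname{Re}(Ae^{\mathrm i\varphi s})\ge|A|/2$. So some $s$ has $u_{t+1}(s)-u_t(s)\ge b\sqrt H$. At the third action of this state,
\[
\beta D^i_t\ge b\big(F_t(s)-u_t(s)\big)\ge b\sqrt H.
\]
Therefore $\|E_t+\beta D^i_t\|\ge2z_t+b\sqrt H$. We also have $2z_{t+1}\le2z_t+b\sqrt H/4$ and $\alpha\le1/2$. Thus \eqref{eq:budget} holds in every round if $\tau b\sqrt H\ge4C_2$. This follows from \eqref{eq:bT} when $T\le\tau H^{3/2}/(32C_2)$. The final error is at least $\max_su_T(s)\ge H/4$. \qed

\subsubsection{Part (c).}
If $T\le\tau$, part (b) applies for large $H_0$. Assume $T>\tau$. Use a clock, the states $\pm$, and two states $o,o'$ with reward $0$ and initial value $0$. The state $o$ is absorbing. Every action at $o'$ moves to $+$ or $-$ with equal probability. Put
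\[
g=\frac{\gamma H\beta\eta\sqrt K}{2e},\qquad z_t=\tau g\big(1-(1-\alpha)^t\big),
\]
so that $z_{t+1}=(1-\alpha)(z_t+g)$. Give every action at $o'$ the error $z_t$. At $o$, add the bonus $z_t$, using $f_t$ for one action and $-f_t$ for the others. Then $\|E_t\|=z_t$. So \eqref{eq:budget} holds if, for each $i$, some entry of $\beta D^i_t$ at $o'$ is at least $g$.

Such an entry equals $-b\oQ_t(o',a)+\beta\gamma H\sum_kw_{K,k}\xi_k$, where the $\xi_k$ are fresh fair signs. Along the prescribed recursion, $\oQ_t(o',a)$ is a symmetric variable plus a nonpositive constant. The first term is thus nonnegative with probability at least $1/2$.

The second term has standard deviation at least $2g$. By symmetry and the Paley--Zygmund inequality, it is at least $g$ with probability at least $3/32$. The two terms are independent, and different actions are independent. With $\lceil22\log(2IT)\rceil$ actions, \eqref{eq:budget} therefore holds in all rounds with probability at least $1/2$.

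At $o$, we have $F_t=(1-\mu/\lambda)(u_t+z_t)$ and $u_t\ge0$. Hence
\[
u_{t+1}\ge(1-2b/H)u_t+bz_t/2.
\]
For $t\ge T/3$ we have $\alpha t\ge1/6$, so $z_t\ge c'\tau g$. Sum over these rounds, and use \eqref{eq:bT} and $\beta\eta\ge b/K\ge H/(8N)$. Since $\Qs(o,\cdot)=0$, we obtain
\begin{equation}\label{eq:floor}
\|\oQ_T-\Qs\|\ge u_T\ge c'H\tau g\ge c'\tau H^3/\sqrt{NT}.
\end{equation}
This completes the proof of Theorem~\ref{thm:low}. \qed

\subsection{Proof of Theorem~\ref{thm:rec}}

Write $Q[r']$ for the optimal $Q$-function with kernel $P$ and reward $r'$. This map is $H$-Lipschitz in $r'$. We also have
\begin{equation}\label{eq:pert}
|r'-r|\le y\sigma+y'\ \Longrightarrow\ \|Q[r']-\Qs\|\le9yH^{3/2}+Hy'
\end{equation}
for scalars $y,y'\ge0$. Indeed, $f=|Q[r']-\Qs|$ satisfies $f\le y\sigma+y'+Lf$, and $\sigma\le\sigma^2/\sqrt H+\sqrt H/4$. Monotone iteration and Lemma~\ref{lem:var} give \eqref{eq:pert}.

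Take $J=\lceil\log_2(In)\rceil$ and $n_j=\lceil\chi n\rceil$ for $j<J$. Put
\[
\Delta_j=\max\{2^{-j}H,\ 56\eps_n/\sqrt\chi\}.
\]
We show by induction that $\|Q^{(j)}-\Qs\|\le\Delta_j$. This holds for $j=0$. Assume it at stage $j$, and condition on the earlier stages.

\smallskip\noindent\emph{Sampling.}
Let $\widehat P_j$ be the pooled kernel of stage $j$, and let $Q^\circ_j=Q[r+\gamma(\widehat P_j-P)\Vs]$. The assumption on $n$ gives $H\sqrt{2\ell_0/(In_j)}\le\chi/16$. By Lemma~\ref{lem:fr}, we may apply \eqref{eq:pert} with $y=\sqrt{2\ell_0/(In_j)}$ and $y'=2H\ell_0/(In_j)$. Thus
\[
\|Q^\circ_j-\Qs\|\le14\sqrt{H^3\ell_0/(In_j)}\le\Delta_j/4.
\]
Hoeffding's inequality gives $\|(\widehat P_j-P)(\overline V-\Vs)\|\le\chi\Delta_j/(16H)$. Over all $J+1\le In$ stages, these two bounds fail with probability at most $\delta/2$.

\smallskip\noindent\emph{Uploading.}
Let $v$ be the undelivered part of an agent's table. Initially $\|v\|\le H+\Delta_j$. In each round the agent delivers $\Comp(v)/(1+q)$. For \bia, this multiplies $\|v\|$ by at most $1-\alpha$. For \topm, $v$ vanishes after $\tau$ rounds. For \unb, the mean square of each entry is multiplied by at most $q/(1+q)$, and Markov's inequality applies. Hence $\tilde O(1+q+\tau)$ rounds give
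\[
\|z-\widehat P_j\overline V\|\le\chi\Delta_j/(16H),
\]
except with probability $\delta/(4J+4)$. The table $Q^\sharp=Q[r+\gamma(z-P\overline V)]$ then satisfies $\|Q^\sharp-Q^\circ_j\|\le\chi\Delta_j/8$. In particular, $\|Q^\sharp-Q^{(j)}\|\le2\Delta_j$.

\smallskip\noindent\emph{The inner run.}
Substituting in the Bellman equation shows that the recentered MDP has optimal $Q$-function $Q^\sharp(s,a)-\overline V(s)$. Its optimal value function and the initial error both have norm at most $2\Delta_j$. We apply Proposition~\ref{prop} with $B=2\Delta_j$, $\Sigma=\sqrt HB$, $\eps=\chi\Delta_j/16$ and failure probability $\delta/(4J+4)$. The bound $\Psi\le\Sigma^2$ holds because $\sigma\le B$.

Choose $b=2H\log(64H/\chi)/T$, which makes the transient term at most $\eps$. Choose $\eta\le1/K$ so small that the local terms in \eqref{eq:A} contribute at most $\eps/2$. Put $\beta=b/\lambda$, so that $\beta\eta\le2b/K$. Then $b\le1/2$, \eqref{eq:S} and \eqref{eq:A} hold once
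\[
T\gtrsim T_0,\qquad KT\gtrsim\frac1{\chi^2}\Big(\frac{(1+q)H^3}I+\frac{\nu^2H^4}T\Big).
\]
These conditions can be met with $T=\tilde O(T_0)$ and $KT=\tilde O(N_0/\chi^2)$. We obtain $\|Q^{(j+1)}-Q^\sharp\|\le\chi\Delta_j/8$, and therefore
\[
\|Q^{(j+1)}-Q^\circ_j\|\le\chi\Delta_j/4,\qquad\|Q^{(j+1)}-\Qs\|\le\Delta_j/2\le\Delta_{j+1}.
\]
This completes the induction. Since $\Delta_J=56\eps_n/\sqrt\chi$ and $Q^\circ_J=Q^\circ$, stage $J$ gives both error bounds. Adding the costs and failure probabilities of the $J+1$ stages finishes the proof. \qed

\end{document}
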